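# Causes from Completions: A Sharp Computational Prediction–Causality Duality for Event Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the causes of an event be extracted efficiently from a model that merely predicts well? We prove that they can, and find the accuracy at which this becomes possible. Take any autoregressive model with excess cross-entropy $\epsilon$ and let it complete prefixes of held-out sequences. From these completions we compute a short list of sets. One of them consists of true causes and misses causes of total strength at most $\epsilon+\eta$, for any chosen $\eta>0$. The running time is exponential only in the number $k$ of causes. The history may be arbitrarily dependent, and neither faithfulness nor positivity is assumed.

As a consequence, a causal graph of in-degree $k$ on $n$ events from an alphabet $\mathcal X$ is recovered exactly in time $|\mathcal X|^{O(k)}\mathrm{poly}(n)$ once the *per-token* excess loss is a fixed margin below the weakest edge. This threshold is sharp for statistical-query algorithms. More generally, for every fixed mechanism on i.i.d. events, we determine the exponent of $n$ in the cost of discovery as a function of $\epsilon$. Under an overlap condition, we also recover the causes within a single sequence.

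## 1 Introduction

Fault logs, clinical records and other event streams are now routinely modelled by next-token predictors. The people who use these models usually want to know which earlier events brought about a failure. Answering from data alone is expensive. If $k$ causes act jointly, as in a noisy parity, statistical-query algorithms need $n^{\Omega(k)}$ work to locate them among $n$ events [4, 18].

Math [23] and Math and Lienhart [24] propose that pretraining has already paid this cost. Their *prediction–causality duality* asserts that a model's excess cross-entropy controls the error of the causal graph read from it. Their test for a lagged edge replaces the intermediate events by random ones. The loss, however, constrains the model only on histories that actually occur. We show that the test can report a strong false edge when the excess loss is exponentially small (Prop. 1).

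The underlying question is therefore still open. The model is a black box that may behave arbitrarily off the data distribution. On that distribution, it may predict from a cause's ancestors or side effects and never read the cause itself. Does low loss still make the true causes efficiently recoverable?

It does. **Let the model complete a real prefix, keep the completions that agree with the real sequence on the causes found so far, and use them to predict the real outcome.** Revealing a missing cause must improve this prediction, except by an amount charged to the model's loss. The total improvement available is bounded, so a missing cause can be guessed with constant probability.

**Table 1.** The results, arranged by the four regimes of [23].

| | Event-to-event | Event-to-outcome |
|---|---|---|
| **Population-level** | Whole graph from per-token loss (Thm. 3) | Markov boundary from total loss (Thms. 1, 2; Cor. 1) |
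| **Sample-level** | Causes of one event in one sequence (Thm. 4) | Causes of the outcome of one sequence (Thm. 4) |

Our contributions are:

- **A computational duality with constant one.** The causes that our algorithm misses have total strength at most the excess loss, up to any chosen slack (Thm. 1). Causes may be positions or event types. For types, the number of held-out sequences is polylogarithmic in the vocabulary.
- **Exact recovery without compounding error.** For sparse graphs, the required per-token accuracy depends only on the edge strengths. It does not deteriorate with length, lag or out-degree (Thm. 3).
- **The exact price of prediction error.** We determine the statistical-query exponent at every loss level (Thm. 5). We also show that the exponential cost in $k$ and the sparsity assumption in Thm. 3 are needed, the latter assuming that noisy parities are hard (Thm. 6).

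## 2 Related Work

**Causal discovery from predictors.** Besides [23, 24], Wang et al. [28] identify lagged graphs from gradients of the true conditional law. Conditional and holdout randomization tests [8, 27] allow an arbitrary predictor, and our backward scan borrows their comparison of held-out losses. These tests require the law of one feature given all the others. Their signal can be exponentially small when a cause has many noisy effects, because those effects nearly determine it. We condition on the past and on at most $k$ further features, and the same imperfect model supplies all the resampling.

**Markov boundaries from data.** Greedy search needs extra conditions on the distribution, and without them one searches over subsets [11, 20]. For product inputs, Joshi et al. [18], extending [1], characterize the statistical-query cost by a leap exponent. Thm. 5 recovers their exponent when the predictor is useless, and its lower bound uses their second-moment method. Bounding a search by an entropy budget is familiar from Bresler [7].

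**Learning with queries.** Resampling a suffix after a common prefix goes back to Goldreich–Levin and Kushilevitz–Mansour [12, 19]. It yields agnostic learning of juntas under the uniform distribution [13]. The closest general result is that of Heidari and Khardon [14]. They find heavy coefficients in a basis adapted to any known Bayesian network, and obtain learning guarantees for restricted classes such as difference-bounded trees. For unrestricted distributions, membership queries do not help agnostic learning [10]. Boix-Adserà [6] distills a network that computes a junta exactly, and Chen et al. [9] use exact subcube samples. Blanc et al. [3] explain single inputs under the uniform distribution. We know of no earlier fixed-parameter guarantee for true causes that allows both arbitrary dependence and a model accurate only in cross-entropy.

**Other ingredients.** Prefix completions have been used empirically to locate decisive tokens [2]. We also use defensive mixtures [15], the residual coupling of splitting and speculative decoding [25, 21], a left-to-right induction resembling forward training [26], and the idea of neutralizing queries with authentication tags [16].

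## 3 Background and Problem Formulation

**Data-generating process.** Let $P$ be the law of a sequence $X=(X_1,\dots,X_n)\in\mathcal X^n$ and a later outcome $Y\in\mathcal Y$. Both alphabets are finite, of size at least two. The outcome may simply be the next event. Logarithms are natural, and $h_b$ is the binary entropy.

**The model.** A model $Q$ consists of arbitrary conditionals $Q(x_t\mid x_{<t})$ and $Q(y\mid x)$. Its excess losses are
$$\epsilon_t=\mathbb E_P\,D_{\rm KL}\big(P(X_t\mid X_{<t})\,\|\,Q(X_t\mid X_{<t})\big),\qquad \epsilon_X=\sum_t\epsilon_t,$$
and likewise $\epsilon_Y$ for the outcome. The total is $\epsilon=\epsilon_X+\epsilon_Y=D_{\rm KL}(P\|Q)$. A *completion* of a prefix is the sequence and outcome obtained by running $Q$ from it. Algorithms receive i.i.d. held-out samples from $P$. A model call or a feature evaluation counts as one step.

**Candidate causes.** Partition $[n]$ into blocks $\mathcal I_1,\dots,\mathcal I_N$ of size at most $s$. Candidate $u$ has the block $\mathcal I_u$ and a known feature $Z_u=Z_u(X)\in[W]$, where $W\ge2$. Write $Z_A=(Z_u)_{u\in A}$. Two cases matter most.

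- *Positions.* Here $\mathcal I_j=\{j\}$, $Z_j=X_j$ and $W=|\mathcal X|$.
- *Types.* Each of $L$ steps carries one of $N$ event types or a blank. Encode a step by $N$ indicator bits, so that $n=LN$. This leaves $\epsilon$ unchanged, and completing a partial step amounts to masking the excluded types. Block $u$ holds the $L$ bits of type $u$, and $Z_u$ records whether $u$ occurs. Thus $W=2$ and $s=L$.

A set $S$ of candidates is *sufficient* if $Y\perp X\mid Z_S$. Under temporal precedence and causal sufficiency, the direct causes of $Y$ form a sufficient set. This is our only use of those two assumptions.

**Definition 1 (Strength).** For a candidate $u$ and a set $A$, let
$$J_u(A)=\sum_{i\in\mathcal I_u}I_P(Y;X_i\mid X_{<i},Z_A).$$
For a sufficient set $S$ and $T\subseteq S$, the *strength* of $T$ is
$$\kappa(T)=\sum_{u\in T}J_u(S\setminus T).$$
Put $\kappa=\min_{T\ne\emptyset}\kappa(T)$, with $\kappa=\infty$ if $S$ is empty.

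This is a form of directed information [22]. It measures what the tokens of $T$ reveal about $Y$ as they arrive, when the other causes are known.

**Lemma 1 (Properties of the Strength).** *Let $S$ be sufficient.*

*(a) If the blocks are independent and each $Z_u$ depends only on its block, then $\kappa(T)=I(Y;Z_T\mid Z_{S\setminus T})$.*

*(b) For positions, $\kappa=\min_{j\in S}I(Y;X_j\mid X_{<j},X_{S\setminus\{j\}})$, and at most one sufficient set has $\kappa>0$.*

*(c) If all event sequences have positive probability and $S$ is minimal, then $\kappa>0$. This holds for positions, and for types when $L\ge|S|$.*

## 4 The Completion Framework

### 4.1 Why Randomizing the Mediators Fails

The sample-level test of [23] draws the events between a candidate cause and its target uniformly at random. It then compares the resulting mutual information with a threshold that vanishes as $\epsilon\to0$.

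**Proposition 1 (A False Edge at Negligible Loss).** *There are independent bits $X_0,\dots,X_{\ell+1}$ and a model with $\epsilon\le e^{-\ell/32}$ for which this statistic, for the edge $0\to\ell+1$, tends to a limit above $0.36$ as $\ell\to\infty$.*

The true graph is empty, so strong faithfulness holds vacuously. The soundness claim of [23, Thm. 2] therefore needs accuracy on the randomized histories, which excess cross-entropy does not supply.

### 4.2 The Matched-Completion Primitive

Fix $\eta\in(0,1)$ and put $\beta=\eta/5$. For a set $A$ of candidates, define
$$\pi_i^A(y\mid x_{\le i},a)=\frac{(1-\beta)\,Q(Z_A=a,\,Y=y\mid x_{\le i})+\beta W^{-|A|}/|\mathcal Y|}{(1-\beta)\,Q(Z_A=a\mid x_{\le i})+\beta W^{-|A|}}.\tag{1}$$
This is the smoothed frequency of $y$ among the completions that match $a$. Its held-out loss and the *gain* of candidate $u$ are
$$\ell_i(A)=\mathbb E_P\big[-\log\pi_i^A(Y\mid X_{\le i},Z_A)\big],\qquad G_u(A)=\sum_{i\in\mathcal I_u}\big(\ell_{i-1}(A)-\ell_i(A)\big).$$

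**Lemma 2 (Information Budget).** *Suppose $\epsilon<\infty$, and let $h_i(A)=H_P(Y\mid X_{\le i},Z_A)$. For all sets $A,T$ of candidates and all $0\le i\le n$:*

*(a) $h_i(A)\le\ell_i(A)\le h_i(A)+\epsilon+\eta/4$;*

*(b) $\sum_{u\in T}J_u(A)\le\sum_{u\in T}G_u(A)+\epsilon+\eta/4$;*

*(c) $\sum_u\max\{G_u(A),0\}\le\log|\mathcal Y|+\epsilon+\eta/4$.*

In (b), the loss $\epsilon$ is paid once, however many candidates $T$ contains.

**Search procedure.** Start from $A=\emptyset$. Compute estimates $\hat G_u(A)$ accurate to $\tau=\eta/(8k)$. Add to $A$ a candidate $u\notin A$, drawn with probability proportional to $\max\{\hat G_u(A)-\tau,0\}$. Stop after $k$ additions, or when all weights vanish. Repeat this walk
$$J^*=\big\lceil(6\log|\mathcal Y|/\eta)^k\log(2/\delta)\big\rceil$$
times, and output the list $\mathcal F$ of all sets visited. The procedure does not need to know $\epsilon$.

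### 4.3 Population-Level Discovery

**Theorem 1 (Computational Prediction–Causality Duality).** *Let $P$ and $Q$ be arbitrary, let $\eta,\delta\in(0,1)$, and let $S$ be any set of at most $k$ candidates. With probability at least $1-\delta$, the list $\mathcal F$ contains a set $A\subseteq S$ with*
$$\boxed{\ \sum_{u\in S\setminus A}J_u(A)\le\epsilon+\eta.\ }\tag{2}$$
*If $S$ is sufficient, this says $\kappa(S\setminus A)\le\epsilon+\eta$.*

*The list has at most $(k+1)J^*$ members. The procedure uses $m=\mathrm{poly}(s,k,1/\eta,\log(nW|\mathcal Y|/\delta))$ held-out sequences. Its only access to $Q$ is to draw, non-adaptively, $W^k|\mathcal Y|\,\mathrm{poly}(m)$ completions of each of their prefixes. It runs in time*
$$(W\log|\mathcal Y|/\eta)^{O(k)}\,\mathrm{poly}(n,|\mathcal Y|,\log(1/\delta)).$$

*(Proof Sketch)* While (2) fails, Lemma 2(b) gives the missing members of $S$ total weight at least $\eta/2$. Lemma 2(c) bounds the weight of all candidates by $3\log|\mathcal Y|$. Each step therefore stays inside $S$ with probability at least $\eta/(6\log|\mathcal Y|)$.

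Taking types as the candidates gives the large-vocabulary problem that motivates [23].

**Corollary 1 (Type-Level Markov Boundary).** *Suppose $Y$ depends on the sequence only through which types in $S$ occur, where $|S|\le k$ and $\epsilon+\eta<\kappa$. Then $S\in\mathcal F$ with probability at least $1-\delta$. The list size is independent of the vocabulary size $N$, the sample size is polylogarithmic in $N$, and the exponent of $N$ in the running time is an absolute constant.*

For a binary outcome and fixed $\eta$, the time stays polynomial up to $k=O(\log N)$. For positions, we can select the exact answer.

**Theorem 2 (Exact Markov Boundary).** *Let $S$ be a sufficient set of at most $k$ positions. Suppose we are given $\bar\epsilon\ge\epsilon_X$ and $\eta\in(0,1)$ with $\bar\epsilon+\epsilon_Y+\eta\le\kappa$. Then $S$ can be found with probability at least $1-\delta$ from $\mathrm{poly}(k,1/\eta,\log(n|\mathcal X||\mathcal Y|/\delta))$ held-out sequences, in time $|\mathcal X|^{O(k)}\mathrm{poly}(n,|\mathcal Y|,1/\eta,\log(1/\delta))$.*

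*(Proof Sketch)* Scan the positions backward. Hiding a non-cause keeps the matched-completion loss within about $\epsilon$ of the optimum. Hiding a cause puts it at least $\kappa$ above the optimum.

These results charge the total loss, which usually grows with $n$. When the whole process is sparse, per-token accuracy is enough.

**Theorem 3 (Per-Token Accuracy Suffices).** *Regard each $X_t$ as an outcome of $X_{<t}$, with its own system of candidates. Suppose it has a sufficient set $S_t$ of size at most $k$, whose minimum strength $\kappa_t$ satisfies*
$$\epsilon_t+\eta\le\kappa_t\qquad\text{for every }t.$$
*Let $0<\zeta\le\eta/4$. Each of the following can be done with probability at least $1-\delta$.*

*(a) For positions, recover the entire graph in time $|\mathcal X|^{O(k)}\mathrm{poly}(n,1/\zeta,\log(1/\delta))$.*

*(b) For general candidates, find for each $t$ a list as in Thm. 1 that contains $S_t$, in time $(W\log|\mathcal X|/\eta)^{O(k)}\mathrm{poly}(n,|\mathcal X|,1/\zeta,\log(1/\delta))$.*

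*Both algorithms also output a model $\hat P$ that uses at most $k$ candidates per token and satisfies $D_{\rm KL}(P_X\|\hat P)\le\zeta$.*

*(Proof Sketch)* Work from left to right. Once the earlier causes are known, refit their mechanisms from data. Use these refitted mechanisms to generate the completions, and call $Q$ only for the last token.

The total loss of $Q$ may be of order $n$ here, so its own samples need not resemble the data. For a fixed alphabet and $\zeta\ge1/\mathrm{poly}(n)$, part (a) takes polynomial time up to in-degree $O(\log n)$.

### 4.4 Sample-Level Discovery

We now let the causes vary from one sequence to another, so the population graph may be dense. Write $p(x)=P(Y\in\cdot\mid X=x)$ for the outcome mechanism, defined on all sequences. A set $C$ of positions is a *cause set of $x$* if $p(x')=p(x)$ whenever $x'_C=x_C$. This is context-specific independence [5].

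Assume that the model has *overlap*: there are distributions $\mu_t$ and a known $V\ge1$ with
$$\mu_t/V\le Q(\cdot\mid x_{<t})\le V\mu_t\qquad\text{for all }t,\ x_{<t}.\tag{3}$$
A softmax whose logits stay within a constant of a fixed bias satisfies (3) with $V$ independent of the vocabulary.

Call a sequence law $R$ an *environment* if all its conditionals at time $t$ are at most $V\mu_t$. Define
$$\mathrm{err}(x,A)=\sup_R\ \mathbb E_{X''\sim R(\cdot\mid do(X_A=x_A))}\ \mathrm{TV}\big(p(X''),p(x)\big).$$
A small error means that setting the events in $A$ reproduces the true outcome law in every environment.

**Theorem 4 (Sample-Level Soundness).** *Assume (3), and suppose every sequence has a cause set of size at most $k$. Given one sequence $x$ and no other data, an algorithm outputs a set $A(x)$ of size at most $k$ such that*
$$\mathbb E_{x\sim P}\ \mathrm{err}(x,A(x))\le7(2V^2)^{2k}\sqrt\epsilon+\eta.$$
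*The expectation includes the algorithm's coins. It uses $(2V/\eta)^{O(k^2)}\mathrm{poly}(n)$ model calls and vector operations on their outputs.*

*(Proof Sketch)* Copy a random subset of the events of $x$, and fill in the rest so that the result is again distributed as the model. The copying coins are independent. Applying Thm. 1 to them finds the events that must be copied to preserve the prediction.

## 5 Tightness

### 5.1 The Exact Price of Prediction Error

Fix a full-support law $\mu$ on $\mathcal X$ and a mechanism $f(y\mid z_1,\dots,z_k)$ that depends on every argument. Let $X\sim\mu^n$, and generate $Y$ by applying $f$ to $k$ unknown distinct positions. Write $Z_1,\dots,Z_k$ for those arguments. By Lemma 1(a), $\kappa(T)=I(Y;Z_T\mid Z_{T^c})$. Define
$$\lambda(T)=\min\{|U|:U\subseteq T,\ I(Y;Z_U\mid Z_{T^c})>0\},$$
$$r(\epsilon)=\max\{\lambda(T):T\neq\emptyset,\ \kappa(T)\le\epsilon\},$$
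with $r(\epsilon)=0$ if no $T$ qualifies.

A *statistical query* of tolerance $\tau$ returns $\mathbb E_P\varphi$ to within $\tau$, for any chosen $|\varphi|\le1$ [17]. Algorithms know $f,\mu,\epsilon$ and may consult freely a model whose excess loss is at most $\epsilon$. They must find the $k$ positions with probability $2/3$.

**Theorem 5 (Loss Determines the Exponent).** *For every $f,\mu$ and $\epsilon\ge0$, $O(n^{\max\{r(\epsilon),1\}})$ queries of constant tolerance suffice. If $r(\epsilon)\ge1$, then $\Omega(\tau^2n^{r(\epsilon)})$ queries of tolerance $\tau$ are necessary. The constants depend only on $f,\mu,\epsilon$.*

For a noisy parity, the cost jumps from $O(n)$ to $\Theta(n^k)$ exactly at $\epsilon=\kappa$. So no fixed-parameter statistical-query algorithm improves the coefficient of $\epsilon$ in (2).

Other mechanisms give several steps. Suppose $Y$ consists of two independent noisy parities, of two and five separate events, carrying $c_1<c_2$ nats respectively. The cost is $\Theta(n^5)$ for $\epsilon\ge c_2$, $\Theta(n^2)$ for $c_1\le\epsilon<c_2$, and $O(n)$ below $c_1$.

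### 5.2 Two Barriers

The *sparse noisy parity assumption* concerns learning a $k$-sparse parity from uniform examples with any fixed noise rate in $(0,1/2)$. It says that no algorithm does so with probability $1/2$ in time $F(k)n^{O(1)}$, for any function $F$.

**Theorem 6 (Barriers).** *Consider finding the causal positions of $Y$.*

*(a) Let $k\ge2$ and let $|\mathcal X|$ be a multiple of four. Even when $\epsilon=0$ and $\kappa=\log2$, success with probability $2/3$ requires $\Omega((|\mathcal X|/2)^{(k-1)/2})$ samples and model calls in total.*

*(b) Under the sparse noisy parity assumption, for each $\zeta>0$, no algorithm with time $F(k)n^{O(1)}$ succeeds with probability $2/3$ on all binary instances with $\kappa\ge\log2-h_b(1/4)$ and $\epsilon_Y,\epsilon_1,\dots,\epsilon_n\le\zeta$.*

Thus the factor $|\mathcal X|^{O(k)}$ in Thm. 2 is optimal up to the constant in the exponent. Part (b) shows that per-token accuracy is insufficient when only the outcome is sparse.

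## 6 Conclusion

A next-token model whose excess loss is below the strength of the causes makes those causes efficiently recoverable. This holds whichever events the model reads and however it behaves off the data distribution. At the threshold, the full cost of searching over subsets can return. Ordinary completions of real prefixes, scored against real outcomes, are enough to reach that threshold.

## Appendix A: Limitations

The causal interpretation requires temporal precedence and the absence of hidden confounders. For event types we return a list, since two types that always occur together cannot be told apart by their features. Lemma 4 below selects from the list a set that predicts almost optimally.

Thm. 4 needs overlap and small total loss, and we do not claim that its dependence on $k$ is optimal. The lower bound in Thm. 5 applies to statistical queries, and Thm. 6(b) is conditional. We report no experiments.

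## Appendix B: Proofs

### B.1 Proof of Lemma 1 (Properties of the Strength)

(a) Put $A=S\setminus T$. Sufficiency and the chain rule give
$$I(Y;Z_T\mid Z_A)=I(Y;X\mid Z_A)=\sum_iI(Y;X_i\mid X_{<i},Z_A).$$
Given $Z_A$, the blocks of $T$ together with $Y$ are independent of all other blocks. The terms outside the blocks of $T$ therefore vanish.

(b) If $j=\max T$, the variables $(X_{<j},X_{S\setminus T})$ are exactly $(X_{<j},X_{S\setminus\{j\}})$. Hence $\kappa(T)\ge\kappa(\{j\})$, which gives the formula.

Let $S\ne S'$ be sufficient. Say the largest element $j$ of their symmetric difference lies in $S$. Then $S'\subseteq[j-1]\cup(S\setminus\{j\})$, so $j$ has strength zero in $S$.

(c) For positions, minimality gives, for each $j\in S$, two sequences that differ only at $j$ and have different outcome laws. Full support and (b) then give $\kappa>0$.

For types, let $u$ be the last member of $T$ in the encoding order. By minimality, there is a pattern $z$ on $S\setminus\{u\}$ at which the outcome law depends on $Z_u$. Realize $z$, without $u$, in the first $L-1$ steps. Condition on this prefix, on the bits before $u$ in step $L$ being zero, and on $Z_{S\setminus T}=z_{S\setminus T}$.

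Both values of the last bit of type $u$ have positive probability. In both cases $Z_{S\setminus\{u\}}=z$, because no later bit belongs to $T$. The two values thus give different outcome laws, and $J_u(S\setminus T)>0$. ∎

### B.2 Proof of Proposition 1 (A False Edge)

Let $X_0$ and $X_{\ell+1}$ be fair, and let the $\ell$ mediators be $\mathrm{Bern}(1/8)$. Let $E$ be the event that more than $\ell/4$ mediators equal one. The model agrees with $P$, except that on $E$ it predicts $X_{\ell+1}=X_0$ with probability $0.9$.

The divergence on $E$ is less than one, so Hoeffding's inequality gives $\epsilon\le P(E)\le e^{-\ell/32}$. Under uniform mediators, $E$ has probability at least $1-e^{-\ell/8}$. The statistic therefore tends to $\log2-h_b(0.9)>0.36$. ∎

### B.3 Proof of Lemma 2 (Information Budget)

Fix $A$ and suppress it in $\ell_i,h_i,G_u,J_u$. Let $P^A$ be the law of $(X,Z_A,Y)$ under $P$. On the same space, define
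$$Q^A(x,a,y)=Q(x)\Big[(1-\beta)\mathbf 1\{Z_A(x)=a\}\,Q(y\mid x)+\frac{\beta}{W^{|A|}|\mathcal Y|}\Big].$$
Under $Q^A$, the conditional law of $y$ given $(x_{\le i},a)$ is (1). Since $Q^A(x,Z_A(x),y)\ge(1-\beta)Q(x,y)$,
$$D_{\rm KL}(P^A\|Q^A)\le\epsilon-\log(1-\beta)\le\epsilon+\eta/4.$$

Let $D_i$ be the divergence between the marginals of $P^A$ and $Q^A$ on $(x_{\le i},a,y)$. Let $E_i$ be the divergence between their marginals on $(x_{\le i},a)$. By data processing, both sequences are nondecreasing, and $0\le E_i\le D_i\le\epsilon+\eta/4$. The chain rule gives
$$\ell_i=h_i+D_i-E_i.\tag{4}$$
This proves (a).

Put $d_u=\sum_{i\in\mathcal I_u}(D_i-D_{i-1})\ge0$. We have $h_{i-1}-h_i=I(Y;X_i\mid X_{<i},Z_A)$ and $E_i\ge E_{i-1}$. Taking differences in (4) therefore gives
$$G_u+d_u\ge J_u\ge0.\tag{5}$$
Sum (5) over $T$ and use $\sum_ud_u=D_n-D_0\le\epsilon+\eta/4$. This proves (b).

By (5) and $d_u\ge0$, we have $\max\{G_u,0\}\le G_u+d_u$. Telescoping and (4) give
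$$\sum_u(G_u+d_u)=\ell_0-\ell_n+D_n-D_0=h_0-E_0-\ell_n+D_n\le\log|\mathcal Y|+\epsilon+\eta/4.$$
This proves (c). ∎

### B.4 Proof of Theorem 1 (Duality)

**Lemma 3 (Estimation).** *Let $\alpha\in(0,1)$, $\Lambda=\log(W^k|\mathcal Y|/\beta)$ and $K=(n+1)(N+1)^k$. Take*
$$m=O\big(\Lambda^2\alpha^{-2}\log(2K/\delta)\big)$$
*held-out sequences, and $O(e^\Lambda\alpha^{-2}\log(2mK/\delta))$ completions of each of their prefixes. With probability at least $1-\delta/2$, these give estimates of all $\ell_i(A)$ with $|A|\le k$ to within $\alpha$.*

*Proof.* The numerator and denominator of (1) are expectations, over a completion, of variables in $[e^{-\Lambda},1]$. Apply the multiplicative Chernoff bound, with a union bound over the $mK$ triples consisting of a held-out sequence, an index $i$ and a set $A$. With probability at least $1-\delta/4$, all the empirical means have relative error at most $\alpha/8$. Every required value of $-\log\pi_i^A$ is then known to within $\alpha/2$.

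Also $-\log\pi_i^A\in[0,\Lambda]$. By Hoeffding's inequality, with probability at least $1-\delta/4$, all $K$ held-out averages are within $\alpha/2$ of their means. ∎

Write $B=\log|\mathcal Y|$. Call $A\subseteq S$ *good* if it satisfies (2). The set $S$ itself is good. If $\epsilon\ge B$, the empty set is good, because $\sum_uJ_u(\emptyset)=I(Y;X)\le B$. So assume $\epsilon<B$.

Apply Lemma 3 with $\alpha=\tau/(2s)$ and condition on its success. Then $|\hat G_u(A)-G_u(A)|\le\tau$ for all $u$ and all $|A|\le k$. The weights $w_u=\max\{\hat G_u(A)-\tau,0\}$ satisfy
$$G_u(A)-2\tau\le w_u\le\max\{G_u(A),0\}.$$
By Lemma 2(c), their total is at most $2B+1/4\le3B$. If $A\subseteq S$ is not good, Lemma 2(b) gives
$$\sum_{u\in S\setminus A}w_u>\frac{3\eta}4-2k\tau=\frac\eta2.$$

From such a set, the walk moves to a larger subset of $S$ with probability at least $\eta/(6B)$. At most $k$ such moves are needed to reach a good set. Each walk therefore visits a good set with probability at least $(\eta/(6B))^k$. All $J^*$ walks fail with probability at most $\delta/2$.

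The estimates need only be computed at the sets visited, of which there are at most $(k+1)J^*$. This gives the running time. ∎

Corollary 1 follows because $\kappa(S\setminus A)\le\epsilon+\eta<\kappa$ forces $A=S$.

### B.5 Proof of Theorem 2 (Exact Markov Boundary)

Let $Q'$ be $Q$ with its outcome conditional replaced by $(1-\beta)Q(y\mid x)+\beta/|\mathcal Y|$. Its excess outcome loss satisfies $\epsilon'_Y\le\epsilon_Y+\eta/4$. Put $h=H_P(Y\mid X)$ and
$$c=\mathbb E_P[-\log Q'(Y\mid X)]=h+\epsilon'_Y.$$
Note that $c$ is $\ell_n(\emptyset)$ for $Q$. Let $\ell'_i(A)$ denote the matched-completion losses of $Q'$. By Lemma 3, we can estimate $c$ and all $\ell'_i(A)$ with $|A|\le k$ to within $\eta/10$.

Start with $A=\emptyset$. For $j=n,\dots,1$, add $j$ to $A$ exactly when
$$\hat\ell'_{j-1}(A)>\hat c+\bar\epsilon+\eta/2.$$
Stop if $|A|=k$. We show by induction that $A=S\cap\{j+1,\dots,n\}$ before step $j$.

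If $j\notin S$, then $S\subseteq[j-1]\cup A$, so $h_{j-1}(A)=h$. Lemma 2(a) gives
$$\ell'_{j-1}(A)\le h+\epsilon_X+\epsilon'_Y+\eta/4\le c+\bar\epsilon+\eta/4.$$

If $j\in S$, then $h_j(A)=h$, so $h_{j-1}(A)=h+\kappa(\{j\})$. Lemma 2(a) gives
$$\ell'_{j-1}(A)\ge h+\bar\epsilon+\epsilon_Y+\eta\ge c+\bar\epsilon+3\eta/4.$$

The two estimation errors total at most $\eta/5<\eta/4$, so the decision is correct in both cases. ∎

### B.6 Proof of Theorem 3 (Per-Token Accuracy)

**Lemma 4 (Fitting a Table).** *Let $\mathcal F$ be a list of sets of size at most $k$ that contains a sufficient set $S$, and let $\omega\in(0,1)$. From $\mathrm{poly}(W^k,|\mathcal Y|,1/\omega,\log(2|\mathcal F|/\delta))$ fresh samples, one can find $A\in\mathcal F$ and a table $\theta(y\mid z_A)$ whose excess loss is at most $\omega$ with probability at least $1-\delta$. The time is polynomial in the sample size and $|\mathcal F|$.*

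*Proof.* Put $\xi=\omega/8$ and $\nu=\omega/(4\log(|\mathcal Y|/\xi))$. With the stated probability, the empirical law of $(Z_A,Y)$ is within $\nu$ of the true law in $\ell_1$, for every $A\in\mathcal F$. Then every table with entries at least $\xi/|\mathcal Y|$ has empirical and true losses within $\omega/4$ of each other.

Smooth a table by mixing it with the uniform law with weight $\xi$. This raises its loss by at most $2\xi$. Among the smoothed empirical tables, choose one of least empirical loss.

Let $\theta^*$ be the smoothed true table on $S$. An unsmoothed empirical table minimizes empirical loss on its set. Hence the chosen table has empirical loss at most $2\xi$ above that of $\theta^*$. Its true loss is at most $H(Y\mid X)+4\xi+\omega/2=H(Y\mid X)+\omega$. ∎

We maintain a model $\hat P_{<t}$ of the first $t-1$ tokens with
$$D_{\rm KL}(P_{<t}\|\hat P_{<t})\le(t-1)\zeta/n.$$
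Form a hybrid model that generates $X_{<t}$ from $\hat P_{<t}$ and then $X_t$ from $Q(\cdot\mid X_{<t})$. Its excess loss on the history is at most $\zeta$. Its excess loss on the outcome is $\epsilon_t$.

For (a), apply Thm. 2 to the hybrid with $\bar\epsilon=\zeta$ and accuracy $\eta/2$. For (b), apply Thm. 1 with accuracy $\eta/2$. Since $\zeta+\epsilon_t+\eta/2<\kappa_t$, we obtain $S_t$ in case (a) and a list containing it in case (b). For $t=1$, take $S_1=\emptyset$.

Now apply Lemma 4 with $\omega=\zeta/n$, and append the resulting table to $\hat P_{<t}$. The chain rule for divergence restores the invariant. Use fresh samples and failure probability $\delta/(2n)$ in each call. ∎

### B.7 Proof of Theorem 4 (Sample-Level Soundness)

**Lemma 5 (Copy Coupling).** *Let $K,R$ be sequence laws whose conditionals satisfy $K_t(\cdot\mid h)\ge\gamma R_t(\cdot\mid h')$ for all $t,h,h'$, where $0<\gamma<1$. Draw $X''\sim R$ and, independently, i.i.d. coins $F_t\sim\mathrm{Bern}(\gamma)$. Set $X'_t=X''_t$ if $F_t=1$. Otherwise draw $X'_t$ from*
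$$\frac{K_t(\cdot\mid X'_{<t})-\gamma R_t(\cdot\mid X''_{<t})}{1-\gamma}.$$
*Then $X'\sim K$.*

*Proof.* The pair $(X'_{<t},F_{<t})$ depends on $X''$ only through $X''_{<t}$. Given all three pasts, $X''_t$ thus has law $R_t(\cdot\mid X''_{<t})$. Averaging over $F_t$ shows that $X'_t$ has law $K_t(\cdot\mid X'_{<t})$. ∎

Put $\gamma=1/(2V^2)$ and $q(x)=Q(Y\in\cdot\mid x)$. Given $x$, generate $(F,X')$ by this rule, with $K=R=Q_X$ and $X''=x$. Condition (3) makes the rule valid. Identify $F$ with the set of copied positions, and define
$$\phi_x(A)=\mathbb E[\mathrm{TV}(q(X'),q(x))\mid F\supseteq A],\qquad\psi_x(A)=\mathbb E[\mathrm{TV}(p(X'),p(x))\mid F\supseteq A].$$

**Comparing model and truth.** Let $e(x)=\mathrm{TV}(p(x),q(x))$. The triangle inequality and Pinsker's inequality give
$$\mathbb E_Q\,e=\mathrm{TV}(Q_X\otimes p,\,Q)\le\mathrm{TV}(Q_X,P_X)+\mathrm{TV}(P,Q)\le\sqrt{2\epsilon}.$$
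For every $A$ with $|A|\le k$, the event $F\supseteq A$ has probability at least $\gamma^k$. Hence
$$|\phi_x(A)-\psi_x(A)|\le\Delta(x):=e(x)+\gamma^{-k}\,\mathbb E[e(X')\mid x].$$
If $x\sim Q_X$, then $X'\sim Q_X$ by Lemma 5. Thus $\mathbb E_Q\Delta\le2\gamma^{-k}\sqrt{2\epsilon}$.

**The search.** Fix $x$ and a cause set $C$ of size at most $k$. Then $\psi_x(C)=0$. Let $Y'$ be a bit with conditional mean $\mathrm{TV}(q(X'),q(x))$. We can sample $(F,Y')$ exactly, and complete any prefix of $F$ exactly. So Thm. 1 applies to this process with zero excess loss.

Put $\eta'=\gamma^k\eta/2$. Apply Thm. 1 with $S=C$, accuracy $\eta''=\gamma^k\eta'^2/2$ and failure probability $\eta/4$. Its list contains a set $A\subseteq C$ with
$$I(Y';F_C\mid F_A)\le\sum_{j\in C\setminus A}I(Y';F_j\mid F_{<j},F_A)\le\eta''.$$
The first inequality uses the chain rule and independence of the coins: conditioning on additional coins can only increase each term.

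Pinsker's inequality, restricted to the event $F\supseteq C$, gives
$$2\gamma^k\big(\phi_x(C)-\phi_x(A)\big)^2\le\eta''.$$
Thus $\phi_x(A)\le\phi_x(C)+\eta'/2$. Estimate $\phi_x$ on the list to within $\eta'/4$, with failure probability $\eta/4$, and let $A(x)$ minimize the estimate. With probability at least $1-\eta/2$,
$$\psi_x(A(x))\le\phi_x(C)+\eta'+\Delta(x)\le2\Delta(x)+\eta'.\tag{6}$$

**Transfer to every environment.** Fix $x$, $A$ and an environment $R$. Given $F\supseteq A$, the sequence $X'$ equals $x$ on $A$. At $t\notin A$, its conditional law is
$$K_t(\cdot\mid h)=\gamma\delta_{x_t}+Q(\cdot\mid h)-\gamma Q(\cdot\mid x_{<t})\ \ge\ \frac{\mu_t}{V}-\gamma V\mu_t=\gamma V\mu_t.$$
Lemma 5 therefore couples this law $K$ with $X''\sim R(\cdot\mid do(X_A=x_A))$, using new coins.

Given $X''$, the new coins copy a cause set of $X''$ with probability at least $\gamma^k$. When they do, $p(X')=p(X'')$. It follows that
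$$\psi_x(A)\ge\gamma^k\,\mathbb E\,\mathrm{TV}(p(X''),p(x)).$$
Taking the supremum over $R$ gives $\mathrm{err}(x,A)\le\gamma^{-k}\psi_x(A)$.

By (6), the expected error under $Q_X$ is at most $4\sqrt2\,\gamma^{-2k}\sqrt\epsilon+\eta$. The error lies in $[0,1]$, so passing to $P_X$ adds at most $\sqrt{\epsilon/2}$. Since $4\sqrt2+1/\sqrt2<7$, the bound follows. The running time follows from Thm. 1 with $\eta''=\gamma^{3k}\eta^2/8$. ∎

### B.8 Proof of Theorem 5 (Loss Determines the Exponent)

Write $r=r(\epsilon)$, and let $S$ be the true set of positions.

**Upper bound.** Choose $\eta\in(0,1)$ so that no value $\kappa(T)$ lies in $(\epsilon,\epsilon+\eta]$. Each $\ell_i(A)$ is the expectation of a function bounded by a constant and computable from the model. The search procedure can therefore be run with $O(n)$ queries of constant tolerance. With probability $2/3$, its constant-size list contains some $A\subseteq S$ with $\kappa(S\setminus A)\le\epsilon$.

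For $A\subseteq S$ and $U$ disjoint from $A$, independence gives
$$I(Y;X_U\mid X_A)=I(Y;X_{U\cap S}\mid X_A).$$
These quantities take finitely many values, so a constant number of constant-tolerance queries decides whether one is positive.

From each listed set, repeatedly add a smallest $U$ with $|U|\le\min\{r,k-|A|\}$ that passes this test. If $A\subseteq S$, such a $U$ lies in $S$. By Lemma 1(a), $\kappa(S\setminus A)$ cannot increase as $A$ grows. So, starting from the good set, a suitable $U$ exists until $A=S$. This takes $O(n^r)$ queries.

Finally, $S$ maximizes $I(Y;X_A)$ among sets of size at most $k$, uniquely and by a constant gap. It can therefore be selected from the results.

**Lower bound.** Choose $T$ with $\kappa(T)\le\epsilon$ and $\lambda(T)=r$. Fix the positions of the arguments in $T^c$. Place the arguments in $T$ by a uniformly random injection $\sigma$ into the remaining positions, and call the resulting law $P_\sigma$. Give the algorithm the model
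$$Q=\mu^n\otimes P(Y\mid Z_{T^c}).$$
It does not depend on $\sigma$, and $D_{\rm KL}(P_\sigma\|Q)=\kappa(T)\le\epsilon$.

Under $Q$, the remaining coordinates are i.i.d. and independent of $(Y,Z_{T^c})$. Write $\varphi=\sum_B\varphi_B$ for the orthogonal Hoeffding decomposition in those coordinates.

Let $\Gamma=dP_\sigma/dQ$. Its norm in $L^2(Q)$ is a constant, and among the remaining coordinates it depends only on $\sigma(T)$. For $U\subseteq T$ with $|U|<r$, the definition of $\lambda(T)$ gives $\mathbb E_Q[\Gamma\mid Y,Z_{T^c},X_{\sigma(U)}]=1$. So $\Gamma-1$ has components only on sets $\sigma(U)$ with $|U|\ge r$. By Cauchy–Schwarz,
$$(\mathbb E_{P_\sigma}\varphi-\mathbb E_Q\varphi)^2\le\|\Gamma\|^2\sum_{U\subseteq T,\ |U|\ge r}\|\varphi_{\sigma(U)}\|^2.$$
Each $\sigma(U)$ is uniform among at least $\binom{n-k}{|U|}$ sets, and $\sum_B\|\varphi_B\|^2\le1$. The right side therefore has mean $O(n^{-r})$.

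Fix the algorithm's coins and answer every query by $\mathbb E_Q\varphi$. By Markov's inequality and a union bound, $m$ such answers are all valid except with probability $O(m\tau^{-2}n^{-r})$ over $\sigma$. The resulting output is independent of $\sigma$, so it is correct with probability $O(1/n)$. Hence $m=\Omega(\tau^2n^r)$. ∎

### B.9 Proof of Theorem 6 (Barriers)

**(a)** Identify $\mathcal X$ with $[v]\times\{0,1\}$, and put $M=v^{k-1}/2$. The sequence has three parts:

1. a fair bit $b$;
2. a uniform $z\in[M]$, written in $k-1$ tokens;
3. tokens $(a_i,s_i)$ for $1\le i<k$, where the $s_i$ are fresh fair bits and $(a_1,\dots,a_{k-1})=g(b,z)$.

Let $Y=b\oplus s_1\oplus\dots\oplus s_{k-1}$. The model follows the same recipe, with fixed defaults on malformed encodings, so $\epsilon=0$. Each sample or model call can be answered with one evaluation of $g$.

In the first case, $g$ is a uniformly random bijection onto $[v]^{k-1}$. Then $a$ determines $b$, so the last $k-1$ positions are sufficient. Each has strength $\log2$.

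In the second case, $g(0,\cdot)$ and $g(1,\cdot)$ are independent uniform bijections onto a common random set of size $M$. Then $b$ is independent of the last $k-1$ tokens. The sufficient set also includes the first position, and again every position in it has strength $\log2$.

By Lemma 1(b), a successful algorithm distinguishes the two cases. Suppose it makes $m<M$ evaluations. In the first case, each new answer is uniform among unseen values. In the second case, as long as no repeat has occurred, a new answer repeats an old one with probability at most $m/(M-m)$. Otherwise it is uniform among unseen values, by symmetry. The transcripts are thus within $m^2/(M-m)$ in total variation. This forces $m=\Omega(\sqrt M)$.

**(b)** We may assume $\zeta<1$. Choose $\theta\in(0,1/2)$ with $\log2-h_b(1/2-\theta)\le\zeta$, and put $\rho=\zeta/200$. Draw a uniformly random function $g:\{0,1\}^n\to\{0,1\}^n$ and i.i.d. bits $e(z)\sim\mathrm{Bern}(\rho)$.

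The sequence is $(z,w)$, of length $2n$. Here $z$ is uniform, and $w$ is $g(z)$ with each bit flipped independently with probability $1/2-\theta$. The outcome is the parity $\chi_S(z)$, flipped with probability $1/4$. Thus $\kappa=\log2-h_b(1/4)$.

The model predicts a fair coin for every token, so $\epsilon_t\le\zeta$. Call $(z,w)$ *valid* if $w$ agrees with $g(z)$ in at least $(1+\theta)n/2$ places. On valid inputs, the model gives probability $3/4$ to the outcome $\chi_S(z)\oplus e(z)$. On other inputs, it predicts a fair coin.

A true sample is invalid with probability at most $e^{-\theta^2n/2}$, and the outcome divergence is always below one. Hence $\mathbb E\,\epsilon_Y\le\rho+e^{-\theta^2n/2}$. For large $n$, Markov's inequality gives $\epsilon_Y\le\zeta$ with probability at least $0.99$.

We simulate this instance from noisy parity examples. A sample needs two labels, $Y$ and $\chi_S(z)\oplus e(z)$, with independent errors $e_1\sim\mathrm{Bern}(1/4)$ and $e_2\sim\mathrm{Bern}(\rho)$. Given $d=e_1\oplus e_2$, the error $e_1$ is $\mathrm{Bern}(\rho_d)$ for a constant $\rho_d\in(0,1)$. Use parity examples with a constant noise rate $0<\nu<\min_d\min\{\rho_d,1-\rho_d\}$.

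For each example, draw $d$ from its marginal law. Flip the label with the probability that makes its error rate $\rho_d$, and call the result $Y$. Then $(Y,Y\oplus d)$ has the required joint law. Draw $g(z)$ and $w$ afresh and store these values.

Answer outcome queries at stored values of $z$ from the stored data. At every other $z$, answer with a fair coin. Over $m$ steps, this simulation differs from the real instance only if a new sample hits a previously seen $z$, or a query at an unsampled $z$ is valid. These events have probability at most $m^22^{-n}+me^{-\theta^2n/2}$.

If $F(k)\le n$, then $m$ is polynomial in $n$ and this probability vanishes. The supposed algorithm then learns the parity with probability at least $0.99\cdot\frac23-o(1)>\frac12$. If $F(k)>n$, or $n$ is below a fixed constant, exhaustive search takes time depending only on $k$. Together these contradict the assumption. ∎
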